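\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Integrable globally coupled arrays beyond the Riccati equation:\\ mixed harmonics, Schwarz-Christoffel polygons and a classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct globally coupled arrays that reduce exactly to three macroscopic variables although their units are not Riccati equations. For any integers $p,q\ge1$, each unit follows a Laurent polynomial with powers from $1-p$ to $q+1$, whose coefficients are specific polynomials in the order parameters and in three arbitrary forcings. For $N>p+q$ distinct nonzero states, hypergeometric integrals give $N-3$ local constants of motion. The case $p=q=1$ is the complex Riccati array. On the unit circle, $p=q=d$ gives phase oscillators that mix $d$ harmonics, and the constants become global: they are the relative side lengths of a polygon. For a coupling of Kuramoto-Sakaguchi type this yields the long-time dynamics, including almost global synchronization in the attractive case. We also prove a converse for phase oscillators. Suppose that the frequency and the highest harmonic $d$ are freely forced, and that the lower harmonics are polynomial in the latter forcing and the order parameters. Then these arrays and their coverings, one for each divisor of $d$, are the only ones whose reduced dimension stays bounded as $N$ grows.
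\end{abstract}

\maketitle

A large array of identical units can have far fewer degrees of freedom than it has units. Watanabe and Strogatz (WS)~\cite{WS93,WS94} found that $N$ sinusoidally coupled phase oscillators possess $N-3$ constants of motion. The cause is that each oscillator obeys a Riccati equation, whose flow is a M\"obius map~\cite{Goebel,MMS}. Cestnik and Martens~\cite{CM} extended the reduction to all complex Riccati arrays. Related results cover matrix Riccati equations~\cite{Lohe}, quasi-linear equations~\cite{AMC} and Stuart-Landau oscillators~\cite{TokSL}. Martens and Dharmavaram~\cite{MD} traced reductions of this kind to a Lie-Scheffers structure: for every value of the mean field, the vector field of a unit lies in one finite-dimensional Lie algebra. Tokunaga~\cite{Tok2D} listed the arrays of planar units that have this structure.

For scalar units that route ends at the Riccati equation, by Lie's classification of Lie algebras on the line. Accordingly, WS theory extends to a single higher harmonic~\cite{GP}, while the reduction available for general mixtures of harmonics is approximate away from uniformly rotating states~\cite{TokOPUC}. The Lie-Scheffers condition, however, treats the mean field as an arbitrary input. It makes no use of the fact that the mean field is produced by the units on which it acts.

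In this Letter, we use that fact to obtain integrable arrays of every degree. Fix integers $p,q\ge1$ and $N>p+q$, and put $\kappa=(p+q)/N<1$. For states $x_1,\dots,x_N\in\C\setminus\{0\}$, let $Z_n=\frac1N\sum_jx_j^n$, $n\in\mathbb Z$, be the order parameters. Define polynomials $e_k(Z_1,\dots,Z_k)$ by
\begin{equation}
\sum_{k\ge0}e_kw^k=\prod_{j=1}^N(1-x_jw)^\kappa=\exp\Big[-(p+q)\sum_{n\ge1}\frac{Z_n}{n}w^n\Big],
\label{eq:e}
\end{equation}
and let $g_k$ be $e_k$ with every $Z_n$ replaced by $Z_{-n}$. We study the array
\begin{equation}
\dot x_j=aA(x_j)+bx_j+cC(x_j),\qquad
A(z)=\sum_{k=0}^{q-1}e_kz^{q+1-k},\qquad
C(z)=\sum_{k=0}^{p-1}g_kz^{k+1-p}.
\label{eq:array}
\end{equation}
The forcings $a,b,c\in\C$ are arbitrary continuous functions of time and state, so they may contain any further global coupling. The right-hand side does not depend explicitly on $N$. For $p=q=1$ it is $ax_j^2+bx_j+c$, the array of Ref.~\cite{CM}.

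The role of the M\"obius map is taken over by the integrals
\begin{equation}
V_j=F(x_j),\qquad F(z)=\int_0^zW(\zeta)\,d\zeta,\qquad W(z)=z^{p-1}\prod_{k=1}^N\Big(1-\frac z{x_k}\Big)^{-\kappa}.
\label{eq:V}
\end{equation}
The product equals $1$ at $z=0$. The paths from $0$ to the $x_j$ are simple, meet only at $0$, and move continuously with the state. Below, a \emph{constant} is a function of the state that is conserved for every choice of the forcings.

\begin{theorem}\label{th:complex}
Let $N>p+q$. As long as the $x_j$ are finite, distinct and nonzero, every solution of Eq.~\eqref{eq:array} satisfies
\begin{equation}
\dot V_j=\lambda V_j+c,\qquad \lambda=p\,(b-c\,g_p),\qquad j=1,\dots,N.
\label{eq:linear}
\end{equation}
The $V_j$ are never all equal. Near every such state, the ratios $(V_j-V_k)/(V_l-V_k)$ give exactly $N-3$ independent holomorphic constants, and there are no more.

If $p+q>2$, every nontrivial constant depends on all $N$ units. Moreover, for fixed $k,m$ and large $N$, none is a function of $x_1,\dots,x_k$ and $Z_{-m},\dots,Z_m$ alone.
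\end{theorem}

Thus $V_j=Q+y\,\xi_j$ with fixed numbers $\xi_j$. Together with $s=F(\infty)$, the variables $Q,y$ are local coordinates on a level set of the constants, and
\begin{equation}
\dot Q=\lambda Q+c,\qquad \dot y=\lambda y,\qquad \dot s=\lambda s+c-\gamma a,
\label{eq:Qys}
\end{equation}
where $\gamma=\lim_{z\to\infty}z^{q+1}W(z)$. The last part of the theorem shows that these are not Riccati arrays in disguise. A change of the unit variable to Riccati form, even one involving a fixed finite set of order parameters, would give cross-ratios of four units as constants. All proofs are in the Supplemental Material below.

{\it Special case of phase oscillators. }
Take $p=q=d$, $x_j=e^{\ii\theta_j}$, $a=-\bar H/2$, $b=\ii\omega$ and $c=H/2$. Then $g_k=\bar e_k$, and Eq.~\eqref{eq:array} becomes
\begin{equation}
\dot\theta_j=\omega+\im\big[H\,\overline{S(\theta_j)}\big],\qquad S(\theta)=\sum_{n=1}^de_{d-n}\,e^{\ii n\theta},
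\label{eq:phase}
\end{equation}
with arbitrary forcings $\omega\in\R$ and $H\in\C$. We call this the array of degree $d$. Its natural order parameter is $M=-e_d/2=\frac1N\sum_jS(\theta_j)$. The first three members are
\begin{equation}
\begin{array}{lll}
d=1:\quad & S=e^{\ii\theta}, & M=Z_1,\\
d=2: & S=e^{2\ii\theta}-4Z_1e^{\ii\theta}, & M=Z_2-4Z_1^2,\\
d=3: & S=e^{3\ii\theta}-6Z_1e^{2\ii\theta}+(18Z_1^2-3Z_2)e^{\ii\theta},\quad & M=Z_3-9Z_1Z_2+18Z_1^3.
\end{array}
\end{equation}

Here the reduction is global. Label the oscillators so that the state lies in the invariant set $\Theta=\{\theta_1<\dots<\theta_N<\theta_{N+1}:=\theta_1+2\pi\}$, and use radial paths in Eq.~\eqref{eq:V}. Then $F$ is a Schwarz-Christoffel map. It sends the unit circle to a closed polygon with vertices $V_j$, which turns left by $\pi\kappa=2\pi d/N$ at each vertex. The side lengths are
\begin{equation}
\ell_j=\int_{\theta_j}^{\theta_{j+1}}\prod_{k=1}^N\Big|2\sin\frac{\theta-\theta_k}2\Big|^{-2d/N}d\theta .
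\label{eq:sides}
\end{equation}
Put $r=1/\sum_j\ell_j$, $\sigma_j=r\ell_j$, $u_j=e^{\ii\pi\kappa j}$ and $\psi=d\,(\frac1N\sum_j\theta_j-\pi)$. The vector $\sigma$ belongs to the $(N-3)$-dimensional set
\[
\Sigma=\Big\{\sigma:\ \sigma_j>0,\ \sum_j\sigma_j=1,\ \sum_j\sigma_ju_j=0\Big\}.
\]
It determines a reference polygon with vertices $\xi_1=0$, $\xi_{j+1}=\xi_j+\ii\sigma_ju_j$, and there is a unique $P\in\C$ with
\begin{equation}
V_j=r^{-1}e^{\ii\psi}(\xi_j-P),\qquad j=1,\dots,N.
\label{eq:P}
\end{equation}
Let $\K_\sigma$ be the open convex set of points that lie strictly to the left of every side of the reference polygon.

\begin{theorem}\label{th:phase}
Let $N>2d$. The map $\theta\mapsto(\sigma,P,\psi)$ is a real-analytic diffeomorphism from $\Theta$ onto $\{\sigma\in\Sigma,\ P\in\K_\sigma,\ \psi\in\R\}$. For fixed $\sigma$, the quantity $r$ is a function of $P$ with negative definite Hessian, and it tends to zero at $\partial\K_\sigma$. Write its gradient as a complex number $\nabla r$. Then $M=e^{\ii\psi}\nabla r/(2d)$, and Eq.~\eqref{eq:phase} is equivalent to
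\begin{equation}
\dot\sigma=0,\qquad \dot P=-\tfrac12\,rHe^{-\ii\psi},\qquad \dot\psi=d\,\omega+\tfrac12\im\big[He^{-\ii\psi}\,\overline{\nabla r}\big].
\label{eq:reduced}
\end{equation}
\end{theorem}

The forcing therefore moves a point inside a frozen polygon. For $d=1$ the polygon is convex, $r$ is its conformal radius at $P$, and this is WS theory in other coordinates. For $d\ge2$ the polygon winds $d$ times around $P$, and $P$ is a branch point of the map.

{\it Classification. }
The coefficients in Eq.~\eqref{eq:phase} are forced by integrability. Consider any array
\begin{equation}
\dot\theta_j=\omega+\im\sum_{n=1}^dH_ne^{-\ii n\theta_j},\qquad H_d=H,
\label{eq:general}
\end{equation}
in which $\omega$ and $H$ are arbitrary forcings. We assume that $H_1,\dots,H_{d-1}$ are polynomials, independent of $N$, in $H$, $\bar H$ and finitely many $Z_n$, $n\in\mathbb Z$. This allows many-body interactions of any finite order. Let $I_N$ be the largest number of independent smooth constants on any open subset of the $N$-torus, so that $N-I_N$ is the reduced dimension.

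\begin{theorem}\label{th:class}
For an array~\eqref{eq:general} as above, exactly one of the following holds.
\begin{enumerate}
\item[(i)] For some divisor $\nu$ of $d$, the phases $\nu\theta_j$ obey the array~\eqref{eq:phase} of degree $d/\nu$ with forcings $\nu\omega$ and $\nu H$. Then $N-I_N=3$ for all $N>2d$.
\item[(ii)] $N-I_N\ge N/(2d)-O(1)$ as $N\to\infty$.
\end{enumerate}
\end{theorem}

The divisor $\nu=d$ gives the pure harmonic of Ref.~\cite{GP}. Every other divisor gives an array that mixes harmonics. No array in this class has a bounded reduced dimension other than three.

{\it Examples. }
We give one complex array and two autonomous phase models.

{\it Example (I): cubic units. }
For $p=1$, $q=2$ we obtain the Abel array
\begin{equation}
\dot x_j=a\,(x_j^3-3Z_1x_j^2)+bx_j+c .
\end{equation}
With real data it is a cubic counterpart of an array of quadratic integrate-and-fire neurons, considered between spikes. Its constants are the ratios of the integrals $\int_{x_j}^{x_k}\prod_l(z-x_l)^{-3/N}dz$. When $p=1$, the existence of constants also follows from affine symmetry, and Theorem~\ref{th:complex} makes them explicit.

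{\it Example (II): second harmonic with triplet coupling. }
For $d=2$ and $H=\epsilon Z_2$ with real $\epsilon$, Eq.~\eqref{eq:phase} reads
\begin{equation}
\dot\theta_j=\omega+\frac\epsilon N\sum_k\sin2(\theta_k-\theta_j)-\frac{4\epsilon}{N^2}\sum_{k,l}\sin(2\theta_k-\theta_l-\theta_j).
\end{equation}
Both types of interaction occur in the phase reduction of identical oscillators near a Hopf bifurcation~\cite{AR}. For every $N>4$ the ratios of the integrals~\eqref{eq:sides} are conserved. Since $He^{-\ii\psi}$ depends only on $\sigma$ and $P$, distinct phases have differences governed by an autonomous system in the plane.

{\it Example (III): Kuramoto-Sakaguchi coupling of degree $d$. }
Let $H=\epsilon M$ with a constant $\epsilon\in\C\setminus\{0\}$. For $d=1$ this is the Kuramoto-Sakaguchi model of identical oscillators, whose behavior is known~\cite{WS93,WS94,CEM}. For every $d$, Eq.~\eqref{eq:reduced} gives
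\begin{equation}
\dot P=-\frac{\epsilon}{4d}\,r\,\nabla r ,
\label{eq:gradient}
\end{equation}
and the concavity of $r$ settles the long-time dynamics.

\begin{theorem}\label{th:sync}
Let $N>2d$ and $H=\epsilon M$, and let the initial phases be distinct.
\begin{enumerate}
\item[(a)] If $\re\epsilon<0$, the phase differences converge to those of the unique state, up to rotation, that has the same $\sigma$ and $M=0$.
\item[(b)] If $\re\epsilon=0$, then $r$ is conserved as well, and the phase differences are periodic or constant in time.
\item[(c)] If $\re\epsilon>0$, then $\max_{j,k}|x_j-x_k|\to0$ for Lebesgue-almost every initial state.
\end{enumerate}
\end{theorem}

{\it Discussion. }
A reduction with $N-3$ constants requires neither Riccati units nor a Lie-Scheffers structure. It suffices that the forcings generate an integrable distribution on the state space of the whole array. This happens here because the change of the order parameters cancels the unwanted harmonics in a commutator.

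The geometric tools have a long history. Periods of multivalued forms as coordinates appear in the work of Deligne and Mostow~\cite{DM} and Veech~\cite{Veech}. Moving a branch point while the rest of a surface stays fixed is a standard deformation, see Ref.~\cite{FR}. Differential equations for Schwarz-Christoffel prevertices go back to Kufarev~\cite{Kuf}. Commuting Loewner flows~\cite{Dub} and their field integrals of motion~\cite{ABKM} are close relatives of our identity~\eqref{eq:transport}. For $d=1$, concavity of the conformal radius of a convex domain is known~\cite{CF}. To our knowledge, the mean-field arrays~\eqref{eq:array} beyond the Riccati case, their global reduction and their classification are new.

There are limits to the result. The couplings are special, as Theorem~\ref{th:class} shows they must be. Recovering the $x_j$ from the macroscopic variables means inverting the map~\eqref{eq:V}, for which we have no closed formula in general. Also, Theorem~\ref{th:class} concerns constants common to all forcings, so a particular autonomous coupling may have others.

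We close with three questions.
(A) Theorem~\ref{th:class} is false if the $H_n$ may be rational, as shown at the end of Sec.~C. What is the full list in that case?
(B) Does any part of the reduction survive heterogeneous frequencies or independent noise, as it does for $d=1$~\cite{OA,CP}?
(C) Do planar units admit integrable arrays beyond the Lie-Scheffers list of Ref.~\cite{Tok2D}?

\bigskip
\begin{center}{\bf SUPPLEMENTAL MATERIAL}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

We use the vector fields $L_n=\sum_jx_j^{n+1}\partial_{x_j}$. On the torus they are read as $L_n=-\ii\sum_je^{\ii n\theta_j}\partial_{\theta_j}$. They satisfy
\begin{equation}
[L_m,L_n]=(n-m)L_{m+n},\qquad L_nZ_k=kZ_{k+n},\qquad Z_0=1.
\label{eq:witt}
\end{equation}
At a state with distinct nonzero $x_j$, any $N$ consecutive $L_n$ are linearly independent, by the Vandermonde determinant.

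\subsection*{A. Proof of Theorem~\ref{th:complex}}

Let $\delta$ denote the derivative along a tangent vector $(\delta x_j)$, taken at fixed $z$.

\begin{lemma}
Let the $x_j$ be distinct and nonzero, and let $\lambda,c\in\C$. Then $\delta V_j=\lambda V_j+c$ for all $j$ if and only if $\delta x_j=f(x_j)$ for all $j$, where $f=aA+bz+cC$ with $b=cg_p+\lambda/p$ and some $a\in\C$.
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:e}, $1/W=z^{1-p}\sum_kg_kz^k$ near $0$. Near $\infty$, every branch has the form $1/W=\gamma^{-1}z^{q+1}\sum_ke_kz^{-k}$ with $\gamma\neq0$. So $C$ and $A$ are truncations of these series, and
\begin{equation}
\frac1W=C+g_pz+O(z^2)\quad(z\to0),\qquad \frac\gamma W=A+O(z)\quad(z\to\infty).
\label{eq:ends}
\end{equation}
Near $x_j$, along the $j$th path, $F-V_j$ equals $(z-x_j)^{1-\kappa}$ times a nonvanishing function holomorphic in $z$ and in the state. Hence
\begin{equation}
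\lambda F+c-\delta F=(\lambda V_j+c-\delta V_j)+W\cdot\big[\delta x_j+O(z-x_j)\big],
\label{eq:local}
\end{equation}
where the square bracket is holomorphic at $x_j$.

Suppose first that $\delta x_j=f(x_j)$. We have
\[
\frac{\delta W}W=\kappa\sum_j\delta x_j\Big(\frac1{z-x_j}+\frac1{x_j}\Big),\qquad
\frac{W'}W=\frac{p-1}z-\kappa\sum_j\frac1{z-x_j}.
\]
Therefore the rational function $R=[\delta W+(fW)']/W$ has no pole at any $x_j$. By Eq.~\eqref{eq:ends}, $fW=c+(b-cg_p)z^p+O(z^{p+1})$ at $0$, so $R(0)=p(b-cg_p)=\lambda$. At infinity $fW=\gamma a+O(z^{-q})$, so $R$ is bounded. Thus $R\equiv\lambda$, and integration from $0$ gives
\begin{equation}
\delta F+fW=\lambda F+c .
\label{eq:transport}
\end{equation}
Insert this in Eq.~\eqref{eq:local} and let $z\to x_j$. Since $(z-x_j)W\to0$, we get $\delta V_j=\lambda V_j+c$.

Conversely, suppose that $\delta V_j=\lambda V_j+c$ for all $j$, and define $f=(\lambda F+c-\delta F)/W$. This germ at $0$ continues meromorphically along all paths in $\C\setminus\{x_1,\dots,x_N\}$, with poles only over $0$. By Eq.~\eqref{eq:local}, its continuation along the $j$th path is holomorphic at $x_j$, with value $\delta x_j$. The loops that follow these paths and circle the $x_j$ generate the fundamental group. So $f$ is single valued and holomorphic on $\C\setminus\{0\}$.

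At $0$ we have $F=z^p/p+O(z^{p+1})$ and $\delta F=O(z^{p+1})$, which gives $f=cC+(cg_p+\lambda/p)z+O(z^2)$. At infinity, both $F$ and $\delta F$ equal a constant plus $O(z^{-q})$, which gives $f=aA+O(z)$ for some $a$. The function $f-aA-cC$ is then $O(z)$ at both ends. Hence it equals $bz$, with $b=cg_p+\lambda/p$.
\end{proof}

Equation~\eqref{eq:linear} is the first half of the Lemma. Letting $z\to\infty$ in Eq.~\eqref{eq:transport} gives the equation for $s$ in Eqs.~\eqref{eq:Qys}.

Since $z^{p-1}f$ is a polynomial of degree at most $p+q<N$, the vector $(f(x_j))_j$ vanishes only if $a=b=c=0$. If all $V_j$ had a common value $V$, the Lemma with $\delta x=0$, $\lambda=1$ and $c=-V$ would contradict this.

Consider now the map sending a state to $(V_1,\dots,V_N)$ modulo affine maps of $\C$. By the Lemma, the kernel of its differential is exactly the three-dimensional space of velocities~\eqref{eq:array}. So it has constant rank $N-3$. Every constant is annihilated by this space, so there are no more. The linear map from $(a,b,c)$ to $(\dot Q,\dot y,\dot s)$ in Eqs.~\eqref{eq:Qys} is invertible, so $Q,y,s$ are local coordinates on a level set.

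Finally, let $q\ge2$; the case $p\ge2$ follows by $x_j\mapsto1/x_j$. A constant $J$ satisfies $XJ=0$, where $X=\sum_{k<q}e_kL_{q-k}$. Suppose that $J$ does not depend on $x_N$. Then neither does any $L_nJ$. On the other hand, $e_k$ is a polynomial in $x_N$ of exact degree $k$, because $\binom\kappa k\ne0$. Hence $L_1J=\dots=L_qJ=0$. By Eq.~\eqref{eq:witt}, $L_nJ=0$ for all $n\ge1$, so $dJ=0$.

Suppose instead that $J$ is a function of $x_1,\dots,x_k$ and $Z_{-m},\dots,Z_m$. For large $N$, the variables $x_1,\dots,x_k$ and $Z_n$ with $0<|n|\le m+p+q$ are functionally independent. If $n\ge1$ is the largest index with $\partial J/\partial Z_n\not\equiv0$, then differentiating $XJ=0$ with respect to $Z_{n+q}$ gives $n\,\partial J/\partial Z_n=0$, a contradiction. Negative indices are excluded in the same way by the field $\sum_{k<p}g_kL_{k-p}$. So $J$ depends only on $x_1,\dots,x_k$, and $dJ=0$. Both arguments apply equally to smooth constants of Eq.~\eqref{eq:phase} with $d\ge2$. \qed

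\subsection*{B. Proof of Theorem~\ref{th:phase}}

{\it The polygon. }
For $0<\phi<2\pi$ we have $1-e^{\ii\phi}=2\sin(\phi/2)\,e^{\ii(\phi-\pi)/2}$. It follows that
\begin{equation}
zW(z)=|W(z)|\,e^{\ii\psi}u_j\qquad\text{for } z=e^{\ii\theta},\ \theta_j<\theta<\theta_{j+1}.
\label{eq:arc}
\end{equation}
So $F$ maps this arc monotonically onto a segment, and $V_{j+1}-V_j=\ii\ell_je^{\ii\psi}u_j$. This proves $\sigma\in\Sigma$ and Eq.~\eqref{eq:P}. A common shift of the phases changes $\psi$ and leaves $\sigma$, $P$ and $r$ fixed.

For $\sigma\in\Sigma$ and $P\in\C$, let $h_j=\re[(\xi_j-P)\bar u_j]$ be the signed distance from $P$ to the line of side $j$, with indices modulo $N$. Then $\K_\sigma=\{h_j>0\text{ for all }j\}$. Direct calculation gives
\begin{equation}
\sigma_j\sin\pi\kappa=h_{j+1}+h_{j-1}-2h_j\cos\pi\kappa .
\label{eq:h}
\end{equation}
Summing over $j$ shows that $\sum_jh_j$ has a fixed value, so $\K_\sigma$ is bounded. At the point $P=\xi_j+\ii tu_j$ of the $j$th line, $h_{j-1}=t\sin\pi\kappa$ and $h_{j+1}=(\sigma_j-t)\sin\pi\kappa$. Therefore
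\begin{equation}
h_j=0\ \text{ and }\ h_{j\pm1}\ge0\quad\Longrightarrow\quad P\text{ lies on the closed side }j.
\label{eq:onside}
\end{equation}

{\it The point $P$ lies in $\K_\sigma$. }
We use the classical argument that a multivalent convex function is starlike~\cite{Goodman,Jack}. The function $v=F/(zW)$ is holomorphic in the unit disk, with $v(0)=1/d$, and
\[
zv'+\Pi v=1,\qquad \Pi=1+\frac{zW'}W=\frac dN\sum_j\frac{x_j+z}{x_j-z},\qquad \re\Pi>0 .
\]
Suppose that $\re v$ has a zero in the disk, and take one of least modulus. There $zv'$ is real and nonpositive, so $\Pi v$ is real and at least $1$. Since $v$ is imaginary, so is $\Pi$, a contradiction. Thus $\re v>0$.

It follows that $|F|$ increases strictly along radii, so $F$ vanishes in the closed disk only at $0$. In particular $P$ is not on the polygon. By Eq.~\eqref{eq:arc}, $h_j=r|W|\re v\ge0$ on the $j$th arc. Now Eq.~\eqref{eq:onside} gives $h_j>0$.

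{\it Bijectivity. }
Let $\sigma\in\Sigma$ and $P\in\K_\sigma$. As $w$ traverses the polygon, the angle from $w-P$ to the direction of travel stays in $(0,\pi)$. So $\arg(w-P)$ increases strictly, and its total increase equals the total turning $N\pi\kappa=2\pi d$. A branch of $(w-P)^{1/d}$ therefore traces a Jordan curve that bounds a star-shaped domain $\Omega\ni0$.

Let $\varphi$ be a Riemann map from the disk onto $\Omega$ with $\varphi(0)=0$. It extends to a homeomorphism of the closures~\cite{Pom}. Let $x_j$ be the preimage of the $j$th corner. The function $G=\varphi^d$ maps the arcs between the $x_j$ onto segments and has opening angle $\pi(1-\kappa)$ at each $x_j$. Its derivative vanishes in the disk only at $0$, to order $d-1$. By Schwarz reflection, $1+zG''/G'$ is rational and bounded at infinity. It has the same principal parts as $\Pi$ and the same value at $0$, so it equals $\Pi$. Hence $G$ is a constant multiple of $F$, and the phases of the $x_j$ have the data $(\sigma,P)$. A common shift then produces any value of $\psi$.

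Conversely, let $\theta\in\Theta$ have the data $(\sigma,P)$, and put $G=re^{-\ii\psi}F$. A suitable branch of $G^{1/d}$ is holomorphic in the disk, continuous on its closure, and maps the circle bijectively onto $\partial\Omega$, sending $x_j$ to the $j$th corner. By the argument principle it is a Riemann map fixing $0$. So $(\sigma,P)$ determines $\theta$ up to a common shift, and $\psi$ fixes the shift.

{\it Immersion. }
The map is real analytic between manifolds of dimension $N$. If $\delta\sigma=\delta P=\delta\psi=0$, then Eq.~\eqref{eq:P} gives $\delta V_j=\lambda V_j$ with $\lambda$ real. By the Lemma, $\ii\,\delta\theta_j=aS(\theta_j)+\lambda/d$. The trigonometric polynomial $\re[aS]+\lambda/d$ has degree at most $d$ and vanishes at $N>2d$ points. So $a=\lambda=0$ and $\delta\theta=0$. The map is therefore a diffeomorphism.

{\it Reduced equations. }
Differentiating Eq.~\eqref{eq:e} gives $x_j\partial_{x_j}e_d=-\kappa S(\theta_j)$, that is,
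\begin{equation}
\partial_{\theta_j}M=\frac{\ii d}N\,S(\theta_j).
\label{eq:dM}
\end{equation}
Write $\langle\cdot\rangle$ for the average over $j$. Summing Eq.~\eqref{eq:dM} and using the homogeneity of $e_d$ confirms $M=\langle S\rangle$. In Eq.~\eqref{eq:linear} we now have $\lambda=d(\ii\omega+H\bar M)$ and $c=H/2$. The differences $V_{j+1}-V_j$ all grow at the rate $\lambda$, so $\dot\sigma=0$. Comparison with Eq.~\eqref{eq:P} yields
\[
\dot P=-\tfrac12rHe^{-\ii\psi},\qquad \dot\psi=d\,\omega+d\im(H\bar M),\qquad \dot r=-d\,r\re(H\bar M).
\]
Since also $\dot r=\re(\dot P\,\overline{\nabla r})$ for every $H$, we obtain $\nabla r=2d\,e^{-\ii\psi}M$ and Eq.~\eqref{eq:reduced}.

{\it Concavity. }
At a given state, take any $H\ne0$ and choose $\omega$ so that $\langle\dot\theta\rangle=0$, which means $\dot\psi=0$. By Eq.~\eqref{eq:dM}, $\dot M=\ii d\langle S\dot\theta\rangle$. Also $\re[\ii\bar HS(\theta_j)]=\dot\theta_j-\omega$. Hence
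\begin{equation}
\operatorname{Hess}r\,(\dot P,\dot P)=\re\Big[\overline{\dot P}\,\frac{d}{dt}\nabla r\Big]=-d\,r\re(\bar H\dot M)=-d^2r\,\langle\dot\theta^2\rangle .
\end{equation}
This is negative, because a nonzero trigonometric polynomial of degree $d$ cannot vanish at $N>2d$ points.

Finally, let $\rho(P)$ be the distance from $P$ to the polygon. We have $|\varphi'(0)|^d=r/d$ and $\operatorname{dist}(0,\partial\Omega)^d=\rho$. Koebe's one-quarter theorem~\cite{Pom} gives
\begin{equation}
r\le d\,4^d\rho .
\label{eq:koebe}
\end{equation}
By Eq.~\eqref{eq:onside}, $\partial\K_\sigma$ is contained in the polygon, so $r\to0$ there. \qed

\subsection*{C. Proof of Theorem~\ref{th:class}}

In case (i), Theorem~\ref{th:phase} applied to the phases $\nu\theta_j$ gives $N-3$ constants on an open set. There are no more, because the forcings span three independent directions at every state with distinct phases. So (i) and (ii) exclude each other. We assume that (ii) fails and prove (i).

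Let $\mathcal R$ be the ring of complex polynomials in independent variables $Z_n$, $n\neq0$. Consider finite sums $T=\sum t_nL_n$ with $t_n\in\mathcal R$, with the bracket given by Eq.~\eqref{eq:witt} and the Leibniz rule. The \emph{top index} of $T$ is the largest $n$ with $t_n\neq0$. Conjugation acts by $\bar Z_n=Z_{-n}$ and $\bar L_n=-L_{-n}$. The vector field of Eq.~\eqref{eq:general} is $\ii\omega L_0+U_H$, where
\[
U_H=\tfrac12\sum_{n=1}^d\big(H_nL_{-n}-\bar H_nL_n\big).
\]
Let $\D$ be the smallest $\mathcal R$-module that contains $L_0$ and all $U_H$, $H\in\C$, and is closed under brackets. It is invariant under conjugation. For each $N$, its elements annihilate every constant. It contains $X=-U_1-\ii U_{\ii}$, which has the form $L_d+\sum_{0<|n|<d}\alpha_nL_n$.

{\it Step 1: every positive top index in $\D$ equals $d$. }
Suppose that $T\in\D$ has top index $n>0$, $n\ne d$, with coefficient $t$. Then $[X,T]$ has top index $n+d$, with coefficient $(n-d)t$. By induction, $T_k=(\operatorname{ad}X)^kT$ has top index $n+kd$, with coefficient a nonzero multiple of $t$. All indices of $T_0,\dots,T_K$ lie in an interval of length $2Kd+O(1)$.

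For large $N$, the real and imaginary parts of the order parameters occurring in $t$ are functionally independent. So $t\ne0$ on a dense open subset of the torus. At a point of this subset with distinct phases, $T_0,\dots,T_K$ are linearly independent as soon as $N>2Kd+O(1)$. This gives (ii), contrary to our assumption.

{\it Step 2: the commutation equations. }
By Step 1 and conjugation, an element of $\D$ with $t_d=t_{-d}=0$ is a multiple of $L_0$, and $X$ has no negative indices. Thus
\[
X=\sum_{n=1}^d\alpha_nL_n,\qquad Y:=-\bar X=\sum_{n=1}^d\bar\alpha_nL_{-n},\qquad \alpha_d=1 .
\]
We put $\alpha_n=0$ for $n>d$. The elements $U_H-\frac12(HY-\bar HX)$ and $[L_0,X]-dX$ have $t_d=t_{-d}=t_0=0$, so they vanish. Hence $H_n=H\bar\alpha_n$, and $\alpha_n$ is homogeneous of weight $d-n$ when $Z_k$ is given weight $k$.

Likewise $[X,Y]$ is a multiple of $L_0$. The vanishing of its $L_n$ coefficient, $1\le n<d$, reads
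\begin{equation}
L_{-d}\alpha_n+\sum_{m=1}^{d-1}\bar\alpha_mB_{nm}=0,\qquad B_{nm}=L_{-m}\alpha_n+(n+2m)\alpha_{n+m}.
\label{eq:comm}
\end{equation}

{\it Step 3: only positive order parameters occur. }
Suppose that the least index $i$ of a variable occurring in any of the $\alpha$'s is negative, and that $Z_i$ occurs in $\alpha_n$. Give the variables $Z_k$, $k\ge i$, complex values at which $\beta=i\,\partial\alpha_n/\partial Z_i\ne0$. For $1\le m\le d$, the polynomial $L_{-m}\alpha_n$ equals $\beta Z_{i-m}$ plus terms in variables of index greater than $i-m$. So we can choose $Z_{i-1},\dots,Z_{i-d+1}$ in turn to make $B_{n1},\dots,B_{n,d-1}$ vanish. We can then choose $Z_{i-d}$ to make $L_{-d}\alpha_n\neq0$. This contradicts Eq.~\eqref{eq:comm}.

By homogeneity, therefore,
\[
\alpha_{d-k}=\mu_kZ_k+\big(\text{nonlinear terms in }Z_1,\dots,Z_{k-1}\big),\qquad \mu_k\in\C,\quad 1\le k<d .
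\]

{\it Step 4: the nonzero $\mu_k$ determine the array. }
Write $\partial_m=\partial/\partial Z_m$. In Eq.~\eqref{eq:comm}, take the part that is linear in the variables of negative index, and extract the coefficient of $Z_{m-d}$. For $1\le m,n<d$ this gives
\begin{equation}
m\,(1+\bar\mu_{d-m})\,\partial_m\alpha_n=-\bar\mu_{d-m}\Big[\sum_{i>m}iZ_{i-m}\,\partial_i\alpha_n+(n+2m)\alpha_{n+m}\Big].
\label{eq:rec}
\end{equation}
For $n=d-m$ it reads
\[
m\mu_m+\bar\mu_{d-m}(m\mu_m+d+m)=0 .
\]
So $\mu_m$ and $\mu_{d-m}$ vanish together. If they do not vanish, this equation and the conjugate of the one with $m$ replaced by $d-m$ are linear in $1/\mu_m$ and $1/\bar\mu_{d-m}$. The determinant is $2d^2$, and the solution has $\mu_m=-2d/m$.

Let $E=\{m:\mu_m\ne0\}$. We have shown that $E=d-E$, that $E$ determines all $\mu_m$, and that $1+\bar\mu_{d-m}\ne0$ for every $m$. Equation~\eqref{eq:rec} now expresses all first derivatives of the degree $k+1$ parts of the $\alpha$'s through their degree $k$ parts. The constant terms are known. So $E$ determines $X$.

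{\it Step 5: the set $E$. }
If $m\notin E$, then Eq.~\eqref{eq:rec} says that no $\alpha_n$ depends on $Z_m$. Let $m<k$ both belong to $E$, and suppose that $k-m\notin E$. Take $n=d-k$ in Eq.~\eqref{eq:rec}. The monomial $Z_{k-m}$ then occurs exactly once, with coefficient $-\bar\mu_{d-m}k\mu_k\ne0$, which is impossible. So $E$ is closed under positive differences.

If $E$ is nonempty, it therefore consists of all multiples of $\nu=\min E$ up to $\max E$, and $\max E=d-\nu$ by symmetry. If $E$ is empty, put $\nu=d$. In both cases $\nu$ divides $d$, and $E$ is the set of multiples of $\nu$ below $d$.

The array in (i) with this $\nu$ has the form~\eqref{eq:general}, with
\[
\alpha_{d-k}=\text{the coefficient of }w^k\text{ in }\exp\Big[-2d\sum_{n\ge1,\ \nu|n}\frac{Z_n}{n}w^n\Big].
\]
It does not satisfy (ii), so Steps 1--4 apply to it, and it has the same set $E$. By Step 4 the two arrays coincide. \qed

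{\it Rational coefficients. }
The polynomial hypothesis was used in Step 3, and it is needed. Let $d=2$, $N>4$ and $0<|Z_1|<1$. Let $\eta_1,\eta_2$ be the two points of the unit circle with mean $Z_1$, and put $\Delta_n=Z_n-(\eta_1^n+\eta_2^n)/2$. Then $\Delta_0=\Delta_{\pm1}=0$, and every $\Delta_n$ is rational in the order parameters, since $\eta_1\eta_2=Z_1/\bar Z_1$. Where $\Delta_2\ne0$, set $\alpha_1=-\Delta_3/\Delta_2$.

Moving $\eta_1,\eta_2$ by the same law as the units, under $X=L_2+\alpha_1L_1$ or under $Y=-\bar X$, preserves the conditions $\Delta_{\pm1}=0$. So they do move by that law. Hence $Y\Delta_2=0$ and $Y\Delta_3=3\bar\alpha_1\Delta_2$, which gives $Y\alpha_1=-3\bar\alpha_1$. This is Eq.~\eqref{eq:comm}, so $L_0,X,Y$ span an involutive distribution. By the Frobenius theorem, the array with $H_1=H\bar\alpha_1$ has $N-3$ local constants.

\subsection*{D. Proof of Theorem~\ref{th:sync}}

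Solutions exist for all time and remain in $\Theta$, so $P(t)\in\K_\sigma$. By Theorem~\ref{th:phase}, $r$ has a unique critical point $P_*$ in $\K_\sigma$. It is the maximum, and it is the only point at which $M=0$. The sets $\{r\ge r_0\}$ with $0<r_0<r(P_*)$ are compact and convex, with smooth boundary. Equation~\eqref{eq:gradient} gives
\begin{equation}
\dot r=-\frac{\re\epsilon}{4d}\,r\,|\nabla r|^2 .
\label{eq:rdot}
\end{equation}
If $\re\epsilon<0$, then $r$ is a strict Lyapunov function and $P\to P_*$. If $\re\epsilon=0$, then $P$ rests at $P_*$ or runs around a closed level curve with nonzero speed. The phase differences are continuous functions of $(\sigma,P)$, so (a) and (b) follow.

Let $\re\epsilon>0$, and fix $\sigma$ and $0<r_0<r(P_*)$. On the forward invariant set $\{r\le r_0\}$, concavity gives
\[
|\nabla r|\ge\frac{r(P_*)-r_0}{\operatorname{diam}\K_\sigma}.
\]
By Eqs.~\eqref{eq:gradient} and~\eqref{eq:rdot}, there are $c_1,c_2>0$ such that $\dot r\le-c_1r$ and $|\dot P|\le c_2|\dot r|$ on this set. So every orbit in it converges to a point $P_\infty\in\partial\K_\sigma$, with $|P-P_\infty|\le c_2\,r(P)$ along the orbit.

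{\it Each boundary point attracts a null set. }
Let $dA$ be the area element. The flow does not decrease the measure $dA/r$, because
\[
\operatorname{div}\frac{\dot P}r=-\frac{\re\epsilon}{4d}\,\nabla^2r>0 .
\]
Let $\mathcal B$ be the set of points in $\{r\le r_0\}$ that converge to a given $P_\infty$. Its image at time $t$ lies in the disk $|P-P_\infty|\le c_2r_0e^{-c_1t}$, and on this image $1/r\le c_2/|P-P_\infty|$. The measure of the image is thus at most $2\pi c_2^2r_0e^{-c_1t}$, which tends to zero. So $\mathcal B$ is null. Letting $r_0\uparrow r(P_*)$ covers all orbits except $P_*$.

By Eq.~\eqref{eq:h}, the distances $h_j$ are affine coordinates for $(\sigma,P)$, subject only to the fixed value of their sum. For almost every initial state they are pairwise different, so the $N$ lines carrying the sides are distinct. Only finitely many points then lie on two of these lines. By Fubini's theorem, for almost every initial state $P_\infty$ lies on exactly one line, say the $j$th.

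{\it Such an orbit synchronizes. }
By Eq.~\eqref{eq:onside}, the distance $\rho$ from $P(t)$ to the polygon tends to zero. For large $t$, all sides other than the $j$th stay at a distance at least $\rho_0>0$ from $P(t)$. Let $\chi=1-(\theta_{j+1}-\theta_j)/(2\pi)$ be the fraction of the circle mapped to those sides. For $G=re^{-\ii\psi}F$, the function $\log|G(z)/z^d|$ is harmonic in the disk and continuous on its closure. The mean value property and Eq.~\eqref{eq:koebe} give
\[
(1-\chi)\log\rho+\chi\log\rho_0\ \le\ \log\frac rd\ \le\ \log\rho+d\log4 .
\]
Hence $\chi\log(\rho_0/\rho)\le d\log4$, and $\chi\to0$. All $N$ phases lie in a closed arc of length $2\pi\chi$, which proves (c). \qed

\end{document}
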